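# THE SAMPLE COMPLEXITY OF BOOSTED CURRICULUM REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosted curriculum reinforcement learning (RL) assembles the action-value function of a hard task from simple residuals, one for each task in a curriculum. It is unclear whether simple residuals make the target learnable, because each one is fitted on top of the errors of the earlier ones. In this paper, we determine the minimax sample complexity of this problem, up to a logarithmic factor in the exponent, for unregularized discounted tasks with a generative model and a polynomially long horizon. With $n$ tasks and $d$-dimensional residuals, the target alone costs $\exp(\tilde\Theta(nd))$ samples, and the curriculum lowers the cost to $\exp(\tilde\Theta(d+\sqrt{nd}))$. In particular, no algorithm is polynomial in $n$, even with two actions, known dynamics and one-dimensional residuals. The obstacle is near ties between actions. Under an action-gap margin $\tau$, the superpolynomial dependence on $n$ gives way to a factor $\tau^{-2}$, which is optimal and is attained by fitting each residual to a difference of returns. Finally, we exhibit a family of targets that one curriculum makes polynomially learnable, while another, with arbitrarily small residuals, leaves it exponentially hard.

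## 1 INTRODUCTION

Curriculum RL approaches a difficult task through a sequence of related ones (Narvekar et al., 2020). Boosted curriculum RL (BCRL), introduced by Klink et al. (2022), turns this idea into an architecture. It freezes the action-value function learned so far and adds one weak regressor per task. Its premise is that consecutive optimal action-value functions differ by something simple, even when the function of the target is complex. Ideally, a curriculum of $n$ tasks would then cost about as much as $n$ simple problems.

The existing analysis does not decide whether this is possible. The convergence theorem of Klink et al. requires a regressor that approximates every bounded function with small relative error. Their finite-sample bound concerns one task, and its approximation term depends on the inherited estimate. Neither result controls the error of a long curriculum when only the true residuals are simple.

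In this paper, we take the simplicity of the residuals as the only structural assumption and ask what the best learner can do. The answer has three parts:

1. **A curriculum helps.** For residuals of fixed dimension, the worst-case cost drops from $\exp(\tilde\Theta(n))$ to $\exp(\tilde\Theta(\sqrt n))$.
2. **Errors nevertheless compound.** This holds for every learner, including those that revisit tasks and refit old residuals.
3. **Compounding requires near ties.** When these are rare, a change in the regression target makes errors add, and the cost becomes polynomial. This covers regression trees of fixed depth and needs neither Bellman completeness nor a coverage assumption.

## 2 RELATED WORK

Boosting was brought to fitted $Q$-iteration by Tosatto et al. (2017) and to curricula by Klink et al. (2022). Benefits of curricula or task diversity have been proved for tabular policy gradients (Li et al., 2023), myopic exploration (Xu et al., 2024) and reasoning with a verifier (Rajaraman et al., 2026a;b). Van der Laan & Kallus (2025) avoid Bellman completeness by annealing a regularizer within one fixed class, and use a margin condition to reach the unregularized limit. Chen et al. (2024) and Chai et al. (2025) exploit simple differences between source and target tasks in one transfer step. Our question concerns a chain of such steps.

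For a single task, a linear optimal action-value function does not suffice for efficient learning. This was shown with exponentially many actions by Weisz et al. (2021) and Wang et al. (2021), and with polynomially many by Weisz et al. (2022). We borrow their principle that each query should be uninformative for almost every parameter. The new requirement is that the parameter stay hidden along a whole curriculum that changes one coordinate at a time. We meet it using expander codes (Sipser & Spielman, 1996) and a spreading argument in the spirit of Guruswami et al. (2010). The single-task bound for our family serves as a baseline.

Our upper bounds use stable regressors (Gordon, 1995; Tsitsiklis & Van Roy, 1996), extrapolation from a small design (Lattimore et al., 2020) and the action-gap phenomenon (Farahmand, 2011). Du et al. (2020) combine a gap with rollouts to stop errors from growing over the stages of one finite-horizon task.

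## 3 PRELIMINARIES

### 3.1 DEFINITIONS AND NOTATION

A curriculum consists of Markov decision processes $\mathcal T_t=\langle\mathcal S,\mathcal A,\mathcal P_t,\mathcal R_t,\gamma\rangle$ for $t=0,\dots,n$. The state space is measurable, the action set is finite, and rewards are random variables in $[-1,1]$. The target is $\mathcal T_n$, and the horizon is $H=1/(1-\gamma)$. Task $t$ has optimal Bellman operator $T_t^*$, optimal values $Q_t^*$ and $V_t^*$, and residual

$$\varrho_t=Q_t^*-Q_{t-1}^*.$$

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_{\mathcal D}$ for the maximum absolute value on a finite set $\mathcal D$, and $\|\cdot\|_2$ for the Euclidean norm.

A state $s$ is a *$u$-near tie* in task $t$ if $0<V_t^*(s)-Q_t^*(s,a)\le u$ for some action $a$. The curriculum has *margin* $\tau\ge0$ if

$$\tau\cdot\mathcal P_t(s'\text{ is a }u\text{-near tie}\mid s,a)\le u\qquad\text{for all }t\ge1,\ s,\ a,\ u>0.\tag{1}$$

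Every curriculum has margin $0$. If all positive action gaps are at least $\tau$, it has margin $\tau$.

### 3.2 THE LEARNING PROBLEM

A class of bounded measurable functions has *size* $d$ if it is a union of at most $e^d$ linear spaces of dimension at most $d$. For example, depth-$k$ regression trees on $q$ binary features have size $\lceil2^k\ln(eq)\rceil$.

The learner receives $Q_0^*$ and classes $\mathcal F_1,\dots,\mathcal F_n$ of size $d$. The curriculum is *$\xi$-realizable* if each $\varrho_t$ is within $\xi$ of $\mathcal F_t$ in supremum norm, and *realizable* if $\xi=0$. To draw a sample, the learner chooses any task and any state-action pair, and observes a reward and a next state.

Let $M^*(n,d,\tau,H)$ be the minimax number of samples needed to output $\hat Q$ with $\|\hat Q-Q_n^*\|\le1/4$ with probability at least $2/3$. The worst case is over all classes of size $d$ and all realizable curricula with margin $\tau$. Let $M^*_{\rm target}$ be the same quantity when only $\mathcal T_n$ can be sampled.

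## 4 CURRICULUM REINFORCEMENT LEARNING WITH DIFFERENCES OF RETURNS

### 4.1 ERROR PROPAGATION IN A BOOSTED CURRICULUM

Let $\mathcal D$ be a finite set of state-action pairs, called a design, and let $\kappa\ge1$. A map $S$ from labels on $\mathcal D$ to functions is a *$\kappa$-stable regressor* for $\mathcal F$ if $Sf=f$ for all $f\in\mathcal F$ and

$$\|Sy-Sy'\|\le\kappa\|y-y'\|_{\mathcal D}\qquad\text{for all labels }y,y'.$$

**Lemma 1.** Stable regressors exist with the following parameters:

- (i) For a class of size $d$: $\kappa=(1-\frac1{2H})^{-1}\le2$ and $|\mathcal D|\le(14H)^{2d}$.
- (ii) For depth-$k$ trees on $q$ binary features: $\kappa=1$ and $|\mathcal D|\le(2q+1)^{2k}$.
- (iii) For a linear space of dimension $d$: $\kappa=2d$ and $|\mathcal D|=d$.

In (i) and (ii), $\kappa\gamma\le1-\frac1{2H}$.

Given a frozen estimate $Q^0$, the inner loop of BCRL with regressor $S$ is

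$$Q^{k+1}=Q^0+S(y^k-Q^0),\tag{2}$$

where $y^k$ estimates, on $\mathcal D$, the result of applying $T_t^*$ to $Q^k$ truncated to $[-H,H]$.

**Lemma 2.** Let $\|Q^0-Q_{t'}^*\|\le u$, and let $Q_t^*-Q_{t'}^*$ be within $u/3$ of $\mathcal F$. Let $S$ be $\kappa$-stable for $\mathcal F$, with $\kappa\gamma\le1-\frac1{2H}$. If all labels are accurate to $u/3$ and $K\ge2H\ln(1+2/u)$, then

$$\|Q^K-Q_t^*\|\le7\kappa Hu.$$

Thus one task can be solved, but the inherited error may be multiplied by a factor of order $H$. This multiplication does occur.

**Proposition 1.** There is a realizable curriculum with four states, one action and stumps as weak regressors on which BCRL turns an initial error $u$ into an error of at least $(H-1)^nu$. This holds with exact least-squares fits and converged inner loops.

### 4.2 FITTING RESIDUALS TO RETURNS

The amplification arises because the frozen estimate enters the regression target. Algorithm 1 therefore uses (2) only to find a policy. It fits the stored residual to the difference between the returns in two consecutive tasks.

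---

**Algorithm 1:** Boosting with differences of returns

**Input:** $\hat Q_0=Q_0^*$, a design $\mathcal D$, regressors $S_t$, and labels $y_0=Q_0^*$ on $\mathcal D$.

**for** $t=1,\dots,n$ **do**

1. Run $K$ iterations of (2) in $\mathcal T_t$, with $Q^0=\hat Q_{t-1}$ and $S=S_t$.
2. From each pair in $\mathcal D$, roll out the greedy policy of $Q^K$. Let $y_t$ be the average returns.
3. Choose $\hat\varrho_t\in\arg\min_{f\in\mathcal F_t}\|f-(y_t-y_{t-1})\|_{\mathcal D}$ and set $\hat Q_t=\hat Q_{t-1}+\hat\varrho_t$.

**Output:** $\hat Q_n=Q_0^*+\sum_{t=1}^n\hat\varrho_t$.

---

**Remarks.** The output has the architecture of BCRL, with one frozen weak regressor per task. The inherited error now affects a new residual only through the choice of actions. Under (1), this effect is quadratic in the error.

## 5 THEORETICAL ANALYSIS

We first state the main result and then its upper and lower halves. All proofs are in the appendix.

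**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $n,d\ge1$, $H\ge(2nd)^C$ and $0\le\tau\le1/H$,

$$c\max\Big\{e^{cd},\ \min\big\{e^{c\sqrt{nd}},\,(H\tau)^{-2}\big\}\Big\}\ \le\ M^*\ \le\ H^{Cd}\min\big\{H^{C\sqrt{nd}},\,\tau^{-2}\big\},\tag{3}$$

whereas $c\,e^{cnd}\le M^*_{\rm target}\le H^{Cnd}$. The lower bounds hold with two actions, linear classes and known transition kernels.

For horizons polynomial in $nd$, the theorem gives

$$\log M^*=\tilde\Theta\Big(d+\min\big\{\sqrt{nd},\ \log(1/\tau)\big\}\Big),\qquad\log M^*_{\rm target}=\tilde\Theta(nd),$$

up to additive terms of order $\log H$. The term $d$ is the cost of one residual. The minimum is the cost of chaining residuals.

### 5.1 UPPER BOUNDS

**Theorem 2.** Consider a $\xi$-realizable curriculum with margin $\tau>0$ whose classes have $\kappa$-stable regressors on a common design $\mathcal D$. Assume one of the following:

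- (a) $\kappa\gamma\le1-\frac1{2H}$.
- (b) $\|\varrho_t\|\le\tau/(16\kappa H)$ for all $t$, and the labels $y^k$ in (2) are replaced by average returns of the greedy policy of $Q^k$.

For $\varepsilon\in(0,1]$, put $u=\min\{\varepsilon,\ \tau/(n(16\kappa H)^3)\}$ and suppose that $\xi\le u/(16\kappa n)$. With $\tilde O(\kappa^2n^3H^4|\mathcal D|/u^2)$ samples, Algorithm 1 achieves, with probability at least $2/3$,

$$\|\hat Q_t-Q_t^*\|\le tu/n\le\varepsilon\qquad\text{for all }t.$$

By Lemma 1(ii), case (a) is polynomial for trees of fixed depth, however large the residuals are. By Lemma 1(iii), case (b) is polynomial in the dimension of linear classes. Small residuals thus remove the factor $H^{Cd}$, provided that they are small relative to the margin.

**Theorem 3.** Consider any realizable curriculum with classes of size $d$, and let $1\le b\le n$. A learner that samples only every $b$-th task and the target achieves $\|\hat Q-Q_n^*\|\le\varepsilon$, with probability at least $2/3$, using

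$$(14H)^{O(bd+n/b)}\cdot\tilde O(\varepsilon^{-2})\quad\text{samples}.$$

The exponent is balanced at $b=\lceil\sqrt{n/d}\rceil$. Without a margin, it is therefore nearly optimal to skip most tasks of a long curriculum.

### 5.2 LOWER BOUNDS

**Theorem 4.** There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. For every sufficiently large $m$ and every $H\ge m^{C_0}$, there is a family of two-action targets with a state $s_\star$ whose action-values differ by $1$. Call a learner successful if, on every member, it names the better action at $s_\star$ with probability at least $2/3$.

- (i) A successful learner that samples only the target needs more than $e^{c_0m}/12$ samples.
- (ii) For all integers $d\ge1$ and $R\ge0$, each target ends a realizable curriculum with $(R+1)\lceil2m/d\rceil$ tasks, linear classes of dimension at most $d$, and margin $2^{-R}/H$. The classes, the kernels and $Q_0^*$ are common to the family. A successful learner with access to all tasks needs more than $\min\{4^R,e^{c_0m}/12\}$ samples.

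The curriculum first introduces an unknown sign vector at magnitude $2^{-R}$, where noise conceals it. It then doubles the coordinates, $d$ at a time. Each later task sustains its own values, in the sense that its Bellman equation at any given pair is satisfied by almost every candidate sign vector. The learner must either measure the faint initial signal or search exponentially many pairs.

**Corollary 1.** For $d=1$ and $H=m^{C_0}$, these targets are learnable with $m^{O(1)}$ samples from the curriculum with $R=0$. They require $e^{\Omega(m)}$ samples from the curriculum with $R=m$, even if its steps are subdivided to make the residuals arbitrarily small.

Approximation errors compound in the same way as sampling errors. Call a query *exact* if it returns the mean reward and the law of the next state.

**Corollary 2.** Consider $\xi$-realizable curricula with classes of size $d$ and $0<\xi\le1$.

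- (i) For each $b\le n$, error $3b\xi(14H)^{\lceil n/b\rceil}$ is achievable with $\lceil n/b\rceil(14H)^{2bd}$ exact queries.
- (ii) Let $m$ and $H$ be as in Theorem 4, and let $n>\lceil2m/d\rceil\lceil\log_2(\sqrt{2m}/\xi)\rceil$. Then error $1/4$ is not achievable with $e^{c_0m}/12$ exact queries.

The margin also cannot be dropped from the guarantee for trees.

**Corollary 3.** For all large $n$, there are realizable two-action curricula with $n$ tasks and $H\le n$, whose residuals are decision stumps on at most $n$ binary features, that require $\exp(n^{\Omega(1)})$ samples.

## 6 CONCLUSION

We characterized the sample complexity of learning from a curriculum with simple residuals. For residuals of fixed size, the curriculum takes a square root of the exponent, and in general it does no more. An inverse-polynomial action-gap margin brings the cost down to a polynomial, while small residuals alone do not.

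Our upper bounds use a generative model and count samples rather than computation. The lower bounds need a horizon that is a large, unoptimized power of $m$. Some growth is necessary, since sparse sampling solves two-action problems with short horizons (Kearns et al., 2002). The dependence on short horizons and the factor $\log H$ between the exponents in (3) remain to be determined.

## REFERENCES

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- J. Chai, E. Chen, and L. Yang. Transition transfer Q-learning for composite Markov decision processes. arXiv:2502.00534, 2025.
- E. Chen, X. Chen, and W. Jing. Data-driven knowledge transfer in batch $Q^*$ learning. arXiv:2404.15209, 2024.
- S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.
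- G. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.
- V. Guruswami, J. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.
- M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- P. Klink, C. D'Eramo, J. Peters, and J. Pajarinen. Boosted curriculum reinforcement learning. *ICLR*, 2022.
- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Q. Li, Y. Zhai, Y. Ma, and S. Levine. Understanding the complexity gains of single-task RL with a curriculum. *ICML*, 2023.
- E. McShane. Extension of range of functions. *Bull. AMS*, 1934.
- S. Narvekar et al. Curriculum learning for reinforcement learning domains: A framework and survey. *JMLR*, 2020.
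- N. Rajaraman et al. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026a.
- N. Rajaraman et al. Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721, 2026b.
- M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- S. Tosatto, M. Pirotta, C. D'Eramo, and M. Restelli. Boosted fitted Q-iteration. *ICML*, 2017.
- J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
- L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927, 2025.
- Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.
- G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
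- G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.
- Z. Xu, Z. Xu, R. Jiang, P. Stone, and A. Tewari. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. *ICLR*, 2024.

## A PROOFS OF THE UPPER BOUNDS

**Proof of Lemma 1.** Suppose that $\|f-f'\|\le\kappa\|f-f'\|_{\mathcal D}$ for all $f,f'\in\mathcal F$. The extension formula of McShane (1934),

$$(Sy)(s,a)=\inf_{f\in\mathcal F}\big\{f(s,a)+\kappa\|y-f\|_{\mathcal D}\big\},$$

is then $\kappa$-Lipschitz in $y$ and reproduces $\mathcal F$. For (i) and (ii), it suffices to find such a design.

(i) Let $\mathcal G$ be the sum of two of the spaces that make up $\mathcal F$, with the supremum norm. Point evaluations lie in the unit ball of its dual, which has dimension at most $2d$. By a volume comparison, a maximal $\frac1{2H}$-separated set of evaluations has at most $(1+4H)^{2d}$ elements. The corresponding pairs satisfy $\|g\|\le\|g\|_{\mathcal D}+\|g\|/(2H)$ for all $g\in\mathcal G$. Take the union over the at most $e^{2d}$ choices of $\mathcal G$. The bound on $\kappa\gamma$ follows from $\gamma\le(1-\frac1{2H})^2$.

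(ii) A difference of two trees is constant on each cell of a partition whose cells are defined by at most $2k$ literals. Take one pair from every nonempty cell of this form.

(iii) We use a barycentric spanner (Awerbuch & Kleinberg, 2008). Choose $d$ pairs whose feature determinant has at least half the supremal absolute value. By Cramer's rule, every feature vector is a combination of theirs with coefficients in $[-2,2]$. Linear interpolation is therefore $2d$-stable. $\square$

**Proof of Lemma 2.** Let $E_k=\|Q^k-Q_t^*\|$. Some $f\in\mathcal F$ satisfies $\|Q^0+f-Q_t^*\|\le4u/3$. Since $Sf=f$,

$$E_{k+1}\le\kappa\|y^k-Q^0-f\|_{\mathcal D}+\tfrac43u\le\kappa\|y^k-Q_t^*\|_{\mathcal D}+\tfrac83\kappa u.\tag{4}$$

Truncation does not increase the distance to $Q_t^*$, so $\|y^k-Q_t^*\|_{\mathcal D}\le\gamma E_k+u/3$. Hence

$$E_{k+1}\le\big(1-\tfrac1{2H}\big)E_k+3\kappa u.\tag{5}$$

As $E_0\le2H+u$, unrolling gives $E_K\le Hu+6\kappa Hu$. $\square$

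**Proof of Proposition 1.** The states are $(x_1,x_2)\in\{\pm1\}^2$, the rewards are zero, and the data distribution is uniform. Odd tasks move to $(x_1,x_1)$ and use a stump on $x_1$. Even tasks move to $(x_2,x_2)$ and use a stump on $x_2$. All residuals are zero.

In an odd task, the least-squares iteration maps $\theta_1x_1+\theta_2x_2$ to $\gamma(\theta_1+\theta_2)x_1+\theta_2x_2$. It converges to $\theta_1=(H-1)\theta_2$. Likewise, an even task ends with $\theta_2=(H-1)\theta_1$. Starting from $ux_2$ proves the claim. Truncating a fit at the supremum norm of its regression target has no effect, because the fits are conditional means. $\square$

**Proof of Theorem 2.** Let $\pi$ be greedy for a function within $E$ of $Q_t^*$. At each state, $\pi$ loses at most $2E$, and it loses nothing outside $2E$-near ties. By (1),

$$0\le(Q_t^*-Q_t^\pi)(s,a)=\mathbb E^\pi\sum_{h\ge1}\gamma^h\big(V_t^*(s_h)-Q_t^*(s_h,a_h)\big)\le\frac{4HE^2}{\tau}.\tag{6}$$

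Put $\nu=u/(16\kappa n)$ and $K=\lceil2H\ln(1+2/u)\rceil$. There are $n(K+1)|\mathcal D|$ labels. Estimate each from $\tilde O(H^2/\nu^2)$ fresh transitions or fresh rollouts of length $\lceil H\ln(2H/\nu)\rceil$. By Hoeffding's inequality and a union bound, all labels are accurate to $\nu$ with probability at least $2/3$. This gives the stated sample count.

On this event, we show by induction that

$$\|\hat Q_t-Q_t^*\|\le tu/n,\qquad\|y_t-Q_t^*\|_{\mathcal D}\le2\nu.$$

Both hold for $t=0$. In case (a), Lemma 2 gives $E_K\le7\kappa Hu$ in task $t$.

In case (b), we have $E_0\le\|\varrho_t\|+u\le\tau/(8\kappa H)$. Whenever $E_k\le\tau/(8\kappa H)$, inequalities (4) and (6) give

$$E_{k+1}\le E_k/2+3\kappa u\le\tau/(8\kappa H).$$

So (5) holds throughout, and again $E_K\le7\kappa Hu$.

In both cases, (6) and the choice of $u$ yield

$$\|y_t-Q_t^*\|_{\mathcal D}\le\nu+196\kappa^2H^3u^2/\tau\le2\nu.$$

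Take $f\in\mathcal F_t$ within $\xi\le\nu$ of $\varrho_t$. It fits $y_t-y_{t-1}$ to within $5\nu$ on $\mathcal D$, and hence so does $\hat\varrho_t$. Stability gives $\|\hat\varrho_t-f\|\le10\kappa\nu$. Therefore $\|\hat\varrho_t-\varrho_t\|\le11\kappa\nu\le u/n$, which completes the induction. $\square$

**Proof of Theorem 3.** Split the curriculum into $N=\lceil n/b\rceil$ blocks of at most $b$ tasks. The sum of the classes in a block has size $bd$ and contains the total residual of that block. Run (2) on the last task of each block with the regressor of Lemma 1(i), and freeze the result.

Let $u_j=\varepsilon(14H)^{j-N}$. Use $K=\lceil2H\ln(1+2/u_0)\rceil$ iterations and labels accurate to $u_0/3$. By Lemma 2, the error after block $j$ is at most $u_j$. There are at most $NK(14H)^{2bd}$ labels, and each needs $\tilde O(H^2/u_0^2)$ samples. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 THE HIDDEN SIGN VECTORS

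**Lemma 3.** There is a family of subsets of $\{1,\dots,2m\}$, called checks, with the following properties:

- (i) Each check has between $2$ and $18$ elements, and each coordinate lies in at most $9$ checks.
- (ii) Every set $I$ with $|I|\le2^{-20}m$ meets at least $3|I|$ checks in exactly one element.
- (iii) Let $\mathcal Z$ consist of all $z\in\{\pm1\}^{2m}$ with $\prod_{k\in J}z_k=1$ for every check $J$. If $z$ is uniform on $\mathcal Z$, then each of its two halves is uniform on $\{\pm1\}^m$.

*Proof.* Join $2m$ coordinates of degree $8$ to $m$ checks of degree $16$ by a uniformly random matching of half-edges. Reveal the edges of a set of $i\le m$ coordinates one at a time. Each lands on a previously reached check with probability at most $16i/m$. The probability that some set of size $i$ has fewer than $6i$ neighbors is thus at most

$$\binom{2m}{i}2^{8i}(16i/m)^{2i}\le(2^{17}ei/m)^i.$$

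These bounds sum to less than $1$ over $1\le i\le2^{-20}m$. Fix a graph in which no such set exists. A set of size $i\le2^{-20}m$ then has $8i$ edges and at least $6i$ neighbors, so at least $4i$ checks receive exactly one of its edges.

Write the incidence matrix modulo $2$ as $[A_1\,|\,A_2]$, with square blocks. Reset the diagonal entries of each block in order, so that all leading principal minors equal $1$. This is possible because each minor is affine in its last diagonal entry, with the previous minor as coefficient. Both blocks are now invertible, which gives (iii) and at least two elements per check. We changed at most one entry per column and two per row, which gives the rest of (i) and (ii). $\square$

**Lemma 4.** Let $\Lambda=2^{24}$. For every unit vector $v\in\mathbb R^{2m}$, there is $\lambda\ge(2m)^{-59}$ for which one of the following holds:

- (A) Some check $J$ contains a coordinate $i$ with $|v_i|\ge\lambda$ and $|v_k|\le|v_i|/\Lambda$ for all $k\in J\setminus\{i\}$.
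- (B) Some set $L$ inside one half has $|L|\ge2^{-23}m$ and $\lambda\le|v_k|\le\Lambda\lambda$ for all $k\in L$.

*Proof.* Let $I_j=\{k:|v_k|\ge\Lambda^{-j}\max_i|v_i|\}$ for $j\ge0$, and let $I_{-1}=\emptyset$. Take the first $j\ge0$ with $|I_j|>2^{-20}m$ or $|I_{j+1}|<\frac43|I_j|$. Then $(4/3)^j\le2m$, so $\lambda=\Lambda^{-j}\max_i|v_i|\ge(2m)^{-59}$.

Suppose that $|I_j|\le2^{-20}m$. The set $I_{j+1}\setminus I_j$ has fewer than $|I_j|/3$ elements, so it meets fewer than $3|I_j|$ checks. By Lemma 3(ii), some check avoids it and meets $I_j$ exactly once. This is (A).

Otherwise, $|I_j\setminus I_{j-1}|\ge|I_j|/4>2^{-22}m$. At least half of these coordinates lie in one half, which is (B). $\square$

### B.2 A LINEAR VALUE FROM A CHOICE BETWEEN TWO ACTIONS

The next lemma is the core of the construction. It expresses a linear function of the parameter as the expected value of a binary choice, although that choice is less sensitive to the direction $v$ than the linear function is. It holds for all weights in $[1,2]^{2m}$, which lets a curriculum change one coordinate at a time. We write $w\circ z$ for the coordinatewise product.

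**Lemma 5.** Let $m$ be large and $\eta=2^{-19}(2m)^{-60}$. For every unit vector $v$ and every $w\in[1,2]^{2m}$, there are a vector $\ell$, a number $\beta$ and a random pair $(\psi,\chi)\in\mathbb R^{2m}\times\mathbb R$ such that:

- (i) For all but an $e^{-c_0m}$ fraction of $z\in\mathcal Z$, the vector $\theta=w\circ z$ satisfies
$$\mathbb E\,(\langle\psi,\theta\rangle-\chi)_+=\langle\ell,\theta\rangle+\beta.$$
- (ii) $\langle\ell,v\rangle\ge\eta$ and $\langle\ell-\psi,v\rangle\ge\eta$ always hold.
- (iii) $\|\ell\|_2\le1$, $\|\psi\|_2\le5$, $|\beta|\le1$ and $|\chi|\le35$. Given $\psi$, the variable $\chi$ has a density bounded by $1$.

*Proof.* **Case (A).** Let $J'=J\setminus\{i\}$ and $\zeta=\operatorname{sign}(v_i)$. Draw $\psi$ uniformly among the sign vectors on $J'$ with product $\zeta$, and set its other entries to zero. Independently draw $U$ uniformly from $[-\frac12,\frac12]$, and put

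$$\chi=\sum_{k\in J'}w_k-\frac{w_i}2+U.$$

If $\psi$ agrees with $z$ on $J'$, then $\langle\psi,\theta\rangle-\chi=w_i/2-U\ge0$. Otherwise this quantity is smaller by at least $2$, and hence negative. Since $\prod_{k\in J'}z_k=z_i$, agreement has probability $2^{-|J'|}(1+\zeta z_i)$. Thus, for every $z\in\mathcal Z$,

$$\mathbb E\,(\langle\psi,\theta\rangle-\chi)_+=2^{-|J|}(w_i+\zeta\theta_i).$$

Take $\ell=2^{-|J|}\zeta e_i$ and $\beta=2^{-|J|}w_i$. Then $\langle\ell,v\rangle\ge2^{-18}|v_i|$ and $|\langle\psi,v\rangle|\le17|v_i|/\Lambda\le2^{-19}|v_i|$, which proves (ii).

**Case (B).** Let $v_L$ be the restriction of $v$ to $L$, and let $g=v_L/\|v_L\|_2$. Then $|g_k|\le\Lambda/\sqrt{|L|}$. Draw $k\in L$, $\zeta\in\{\pm1\}$ and $U\in[0,2]$ uniformly and independently, and put

$$\psi=\zeta(e_k-g_kg),\qquad\chi=\zeta g_k+\frac{w_k}2+U.$$

Let $\omega=\langle g,\theta\rangle$. The signs on $L$ are independent by Lemma 3(iii), so Hoeffding's inequality gives $\Pr_z(|\omega|>y)\le2e^{-y^2/8}$. Since $|L|\ge2^{-23}m$, all but an $e^{-c_0m}$ fraction of $z$ satisfy $|\omega+1|\le\sqrt{|L|}/(2\Lambda)$, for an absolute constant $c_0\in(0,1]$.

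Fix such a $z$. Then $|g_k(\omega+1)|\le\frac12$ for all $k$, and

$$\langle\psi,\theta\rangle-\chi=\zeta\big(\theta_k-g_k(\omega+1)\big)-\frac{w_k}2-U.$$

For $\zeta=-z_k$, this is negative. For $\zeta=z_k$, it equals $h_k-U$, where

$$h_k=z_k\big(\theta_k/2-g_k(\omega+1)\big)\in[0,\tfrac32].$$

As $\mathbb E(h_k-U)_+=h_k^2/4$, we obtain

$$\mathbb E\,(\langle\psi,\theta\rangle-\chi)_+=\frac{\|\theta_L/2-(\omega+1)g\|_2^2}{8|L|}=\frac{\|w_L\|_2^2/4-\omega(\omega+1)+(\omega+1)^2}{8|L|}.$$

The terms in $\omega^2$ cancel. This proves (i), with

$$\ell=\frac g{8|L|},\qquad\beta=\frac{\|w_L\|_2^2/4+1}{8|L|}.$$

Moreover, $\langle\psi,v\rangle=0$ and $\langle\ell,v\rangle=\|v_L\|_2/(8|L|)\ge\lambda/(8\sqrt m)$, which proves (ii).

In both cases, (iii) follows directly from the definitions. $\square$

### B.3 THE TASKS

Put $\sigma=\eta/(200\sqrt m)$ and $C_0=121$. For large $m$, the condition $H\ge m^{C_0}$ implies $\sigma\eta\ge7/H$.

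A state is a triple $s=(x^0,x^1,p)$. The feature vectors $x^0,x^1$ lie in the unit ball of $\mathbb R^{2m}$, and $p\in[-\frac12,\frac12]$ is the price of action $1$. For $a\in\{0,1\}$ and $\theta\in[-1,1]^{2m}$, define

$$Q_\theta(s,a)=\langle x^a,\theta\rangle-ap.$$

**Transitions.** The kernel $\mathcal P_{\alpha,w}$ has parameters $\alpha\in(0,1]$ and $w\in[1,2]^{2m}$. At $(s,a)$, let $x=x^a$ and $v=x/\|x\|_2$, with $v=e_1$ if $x=0$. Draw $(\psi,\chi)$ from Lemma 5, resolving the choices in Lemma 4 by a fixed order. The next state is

$$s'=\big(x/\gamma-\sigma\ell,\ \ x/\gamma-\sigma(\ell-\psi),\ \ \sigma\alpha\chi\big).\tag{7}$$

The price is in range. By Lemma 5, each new feature vector has squared norm at most

$$\|x\|_2^2/\gamma^2-2\sigma\eta\|x\|_2+36\sigma^2.$$

This bound is convex in $\|x\|_2$ and equals $36\sigma^2$ at $0$. Since $36\sigma\le\eta$, it is at most $1+5/H-\sigma\eta\le1-2/H$ at $1+1/H$. Hence

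$$\|x\|_2\le1+1/H\quad\Longrightarrow\quad\text{both new feature vectors have norm at most }1-1/H.\tag{8}$$

In particular, $s'$ is a state.

**Rewards.** In task $\mathcal T(\alpha,w,\theta)$, the reward is $\pm1$, independent of $s'$, with mean

$$\begin{aligned}r(s,a)&=Q_\theta(s,a)-\gamma\,\mathbb E\max_{a'}Q_\theta(s',a')\\&=-ap+\gamma\sigma\Big[\langle\ell,\theta\rangle-\mathbb E\,(\langle\psi,\theta\rangle-\alpha\chi)_+\Big].\end{aligned}\tag{9}$$

The bracket has absolute value at most $6\sqrt{2m}+35$, so $|r|\le3/4$. The task has four properties.

- **(P1)** Its optimal action-value function is $Q_\theta$, since $Q_\theta$ is a bounded solution of its Bellman equation.
- **(P2)** It has margin $\alpha/H$. The gap at $s'$ is $\sigma|\langle\psi,\theta\rangle-\alpha\chi|$. By Lemma 5(iii), this is at most $u$ with probability at most $2u/(\sigma\alpha)\le uH/\alpha$.
- **(P3)** If all $|\theta_k|\le2^{-R}$, then $r(s,a)$ differs from its value at $\theta=0$ by at most $6\sigma\|\theta\|_2\le2^{-R}/20$.
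- **(P4)** If $\theta=\alpha\,w\circ z$, then at each fixed pair $r(s,a)=-ap-\gamma\sigma\alpha\beta$ for all but an $e^{-c_0m}$ fraction of $z$. This follows from Lemma 5(i), and the common value does not depend on $z$.

### B.4 COMPLETING THE PROOFS

**Lemma 6.** Consider curricula indexed by $z\in\mathcal Z$, with common kernels and common prior information, and with $\pm1$ rewards independent of the next state. Suppose that each task and pair has a reference mean in $[-\frac34,\frac34]$ that is within $\Delta$ of the true mean for all but an $e^{-c_0m}$ fraction of $z$. Then a learner that uses at most

$$M\le\min\{(20\Delta)^{-2},\ e^{c_0m}/12\}$$

samples guesses $z_1$ with probability less than $2/3$ for some $z$. If $\Delta=0$, this also holds for exact queries.

*Proof.* Call a query exceptional for $z$ if its mean differs from the reference by more than $\Delta$. Let $G_z$ be the event that the learner guesses $z_1$ or makes an exceptional query. We compare three laws of the interaction:

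- $\mathbb P_z$ uses the true means.
- $\mathbb P_0$ uses the reference means.
- $\mathbb P'_z$ uses the reference means at exceptional queries and the true means elsewhere.

The laws $\mathbb P_z$ and $\mathbb P'_z$ agree until the first exceptional query. So the success probability under $\mathbb P_z$ is at most $\mathbb P'_z(G_z)$.

The Kullback–Leibler divergence between signs with means $r$ and $r_0$ is at most $(r-r_0)^2/(1-r_0^2)$. By the chain rule,

$$\mathrm{KL}(\mathbb P'_z\,\|\,\mathbb P_0)\le16M\Delta^2/7\le1/175.$$

Pinsker's inequality gives $\mathbb P'_z(G_z)<\mathbb P_0(G_z)+1/12$.

Under $\mathbb P_0$, the interaction does not depend on $z$. Since $z_1$ is a uniform sign, the average of $\mathbb P_0(G_z)$ over $z$ is at most $1/2+Me^{-c_0m}\le7/12$. This proves the claim. If $\Delta=0$, then $\mathbb P'_z=\mathbb P_0$ for exact queries as well. $\square$

**Proof of Theorem 4.** The targets are $\mathcal T(1,\mathbf 1,z)$ for $z\in\mathcal Z$. At $s_\star=(0,e_1,0)$, the action-values are $0$ and $z_1$. Part (i) follows from (P4) and Lemma 6 with $\Delta=0$.

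For (ii), split the coordinates into $\lceil2m/d\rceil$ groups of size at most $d$. The initial task has $\theta=0$, so $Q_0^*(s,a)=-ap$. The curriculum makes $R+1$ sweeps over the groups, with one task per group in each sweep.

- In the first sweep, each task sets the coordinates of one group to $\theta_k=2^{-R}z_k$. These tasks use $\alpha=2^{-R}$ and $w=\mathbf 1$.
- In each later sweep, each task doubles the coordinates of one group. These tasks use $\alpha=\min_k|\theta_k|$ and $w_k=|\theta_k|/\alpha\in[1,2]$.

The last task is the target, and the kernels do not depend on $z$. By (P1), each residual lies in the span of the functions $x_k^a$ of one known group. By (P2), the margin is $2^{-R}/H$. Property (P3) applies to the first sweep and (P4) to all later tasks. Lemma 6 with $\Delta=2^{-R}/20$ gives the bound. $\square$

**Proof of Theorem 1.** For the upper bounds, Theorem 3 gives $H^{O(d+\sqrt{nd})}$ with $b=\lceil\sqrt{n/d}\rceil$. With $b=n$, it samples only the target and gives $H^{O(nd)}$.

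Theorem 2(a), applied to the union of the $n$ designs from Lemma 1(i), gives $H^{O(d)}\tau^{-2}$ up to powers of $\log(1/\tau)$. We use this bound only when $\tau^{-2}\le H^{O(\sqrt{nd})}$, in which case those powers are $H^{O(1)}$.

For the lower bounds, pad curricula to length $n$ by repeating the target, and apply Theorem 4 three times.

1. Take $m=\lfloor nd/2\rfloor$ and $R=0$. The curriculum has at most $n$ tasks, and part (i) gives the bound on $M^*_{\rm target}$.
2. Take $m=\lfloor d/2\rfloor$ and $R=0$. Every task after the known initial one is the target, so part (i) gives $M^*\ge ce^{cd}$. This suffices when $d>n$.
3. For $d\le n$, take $m=\lfloor\sqrt{nd}/4\rfloor$ and $R=\min\{m,\lfloor\log_2\frac1{H\tau}\rfloor\}$. There are at most $2m(2m/d+1)\le n$ tasks, and the margin is at least $\tau$. Part (ii) gives $M^*\ge\min\{(2H\tau)^{-2},e^{c_0m}/12\}$.

When $m$ is too small for Theorem 4, the corresponding bound follows from $M^*\ge1$ by decreasing $c$. $\square$

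**Proof of Corollary 1.** For $R=0$, the margin is $1/H$, and Theorem 2(a) applies. For $R=m$, subdivide the steps by interpolating $\theta$ linearly, and choose $\alpha,w$ by the same rules. Every added task satisfies (P3) or (P4), and Lemma 6 does not depend on the number of tasks. $\square$

**Proof of Corollary 2.** For (i), follow the proof of Theorem 3 with $u_j=3b\xi(14H)^j$. One exact query per design pair supplies all labels of a block.

For (ii), take $R=\lceil\log_2(\sqrt{2m}/\xi)\rceil$ and replace the first sweep by its last task. The residual of that task has norm $2^{-R}\sqrt{2m}\le\xi$, so it is within $\xi$ of the zero function. Every task after the initial one now satisfies (P4). Apply Lemma 6 with $\Delta=0$. $\square$

**Proof of Corollary 3.** Take $H=m^{C_0}$ and $\delta=2^{1/\lceil H\rceil}-1\le1/H$. Write each $y\in[-1,1]$ in signed binary digits, $y=\sum_{j\ge1}2^{-j}\iota_j(y)$ with $\iota_j(y)\in\{\pm1\}$. The $4m^2$ binary features are $\iota_j(x_k^a)$ for $j,k\le2m$. We prescribe

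$$Q^*(s,a)=\sum_{j,k\le2m}\theta_{kj}2^{-j}\iota_j(x_k^a)-ap$$

and define the mean rewards by the Bellman equation. Each task changes one coefficient, so each residual is a stump.

First set the coefficients to $\theta_{kj}=2^{-m}z_k$, one at a time, under the kernel $\mathcal P_{2^{-m},\mathbf 1}$. These rewards are within $4m2^{-m}$ of those for $\theta=0$.

Then make $m\lceil H\rceil$ sweeps over the coordinates. Before coordinate $k$ is processed, each coordinate has a common coefficient for all its digits. Collect these in $\theta$, and define $\alpha,w$ as before. Multiply the coefficients of coordinate $k$ by $1+\delta$, from the least to the most significant digit. When all digits beyond the $i$-th have been changed, $Q^*$ is within $2m4^{-m}$ of $\langle\Phi(x^a),\theta\rangle-ap$, where

$$\Phi(x)=x+\delta\sum_{j>i}2^{-j}\iota_j(x_k)\,e_k.$$

In coordinate $k$, the map $\Phi$ dilates each dyadic interval of level $i$ about its center. It therefore has a right inverse, and both maps move points by at most $\delta$.

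Define the kernel by applying (7) to $\Phi(x^a)$ and mapping the two new feature vectors through this right inverse. By (8), they stay in the unit ball. The mean reward is within $4m4^{-m}$ of the last expression in (9), with $v$ now the direction of $\Phi(x^a)$. By (P4), Lemma 6 applies with $\Delta=4m2^{-m}$, so guessing $z_1$ takes $e^{\Omega(m)}$ samples.

The final coefficients are $\theta_{kj}=z_k$, so a $1/4$-accurate estimate at $s_\star$ reveals $z_1$. There are $4m^2(1+m\lceil H\rceil)=m^{O(1)}$ tasks. Taking the largest $m$ for which this number is at most $n$, and padding with copies of the target, proves the claim. $\square$
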